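# Optimal Compressions Characterise Equivariances at Every Granularity

Claude

*Autonomous unpublished manuscript*

## Abstract

The equivariances of a finite, fully supported channel with uniform output are characterised by the optimal joint compression of input and output that preserves *all* of their mutual information. Compressions that preserve only part of it were expected to reveal further, "soft", symmetries. We show that the characterisation holds whenever the optimal rate is positive and finite, however little information is preserved. It extends to standard Borel alphabets and arbitrary supports. For bounded log-densities it is stable under approximate optimisation, with constants independent of the alphabets. We also weaken the uniformity assumption to one that holds for generic finite channels with at least as many inputs as outputs. Stochastic soft equivariances differ from exact ones only when the compression has exactly two effective symbols. Finally, we disprove the conjectured monotonicity of both the soft equivariance semigroup and the dimension of the compression's kernel.

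## 1. Introduction

A symmetry makes some distinctions irrelevant, so an efficient description of a system can omit them. We are interested in the converse: when do the distinctions omitted by an optimal description determine the system's symmetries?

Charvin, Catenacci Volpi and Polani (2023) gave a first answer with their Intertwining Information Bottleneck (IIB), a variant of the method of Tishby et al. (2000). The IIB compresses $(X,Y)$ while retaining an amount $\lambda$ of the divergence between $p(X,Y)$ and $p(X)p(Y)$. Their main theorem assumes finite alphabets, full support, uniform $p(Y)$ and $\lambda=I(X;Y)$. It identifies the equivariances of $p(Y|X)$ with the pairs of permutations that leave a solution unchanged. They asked whether the first three assumptions can be relaxed, and used smaller values of $\lambda$ to define soft equivariances.

Their later Divergence Information Bottleneck (Charvin et al., 2026) removes the uniformity assumption by changing the reference distribution. Its characterisation still concerns finite alphabets, full support and maximal $\lambda$. For smaller $\lambda$, that work shows that exact equivariances leave the solutions unchanged, derives a fixed-point equation, and reports experiments in which perturbed equivariances are recovered. The programme is developed further in the thesis of Charvin (2026). We could not consult the body of the thesis, so our comparisons are with the two papers.

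Here we prove the converse implication below the maximal $\lambda$, for both problems: *an optimal compression of positive finite rate is left unchanged only by exact equivariances*. This is also what makes continuous alphabets accessible, since preserving all the information then typically costs an infinite rate.

The proof turns the problem into scalar rate-distortion for the inverse likelihood ratio, with Itakura–Saito distortion. The conditional distributions of a solution then form a one-parameter exponential family, and so determine the likelihood ratio. The rate-distortion tools are classical. The Gibbs form and optimality conditions go back to Blahut (1972) and Csiszár (1974). For the link between Bregman distortions and mixture likelihoods see Banerjee et al. (2005), and for uniqueness of the optimal mixture see Lindsay (1983). Optimal reproduction laws for this distortion are studied by Watanabe (2020) and Zou et al. (2026). Tang and Han (2026) reduce a different bottleneck to the likelihood ratio.

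**Assumptions and notations:** The spaces $\mathcal X,\mathcal Y$ are standard Borel. We fix $p(X)$, a σ-finite measure $r$ on $\mathcal Y$, and a channel with $p(dy|x)=w(x,y)\,r(dy)$ for $p(X)$-almost every $x$. Put
$$Z=(X,Y),\qquad Q=p(X)\otimes r,\qquad P=wQ,\qquad \mathcal S=\{w>0\}.$$
Expectations refer to $Z\sim P$. We assume $\mathbb E|\log w(Z)|<\infty$, and set
$$\Lambda=\mathbb E\log w(Z),\qquad \lambda_0=-\log Q(\mathcal S)\in[-\infty,\Lambda].$$
Bottlenecks $T$ take values in an uncountable standard Borel space $\mathcal T$. For finite alphabets, $\mathcal T=\mathbb N$ suffices (Remark 14). For a channel $\kappa$ we write $\kappa_z=\kappa(\cdot|z)$, and $\kappa P$ for the image of $P$. The entropy $H$ of a non-discrete variable is infinite. Logarithms are natural, and $\|\alpha-\alpha'\|=\sup_A|\alpha(A)-\alpha'(A)|$.

## 2. Partial information preservation and exact equivariances

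**Definition 1.** A *pair of automorphisms* consists of bimeasurable bijections $\sigma$ of $\mathcal X$ and $\tau$ of $\mathcal Y$ with $\sigma p(X)\ll p(X)$ and $\tau r=r$. It is an *equivariance* if $p(Y|\sigma x)=\tau\,p(Y|x)$ for $p(X)$-almost every $x$.

For finite alphabets with fully supported $p(X)$ and uniform $r$, every pair of permutations is a pair of automorphisms, and this is the usual notion.

For a channel $\kappa$ from $\mathcal X\times\mathcal Y$ to $\mathcal T$, let
$$\theta=\frac{d\,\kappa P}{d\,\kappa Q},\qquad D(\kappa)=D(\kappa P\,\|\,\kappa Q)=\mathbb E\log\theta(T).$$
We call $I_\kappa(Z;T)$ the *rate* of $\kappa$, and consider
$$\operatorname*{arg\,min}_{\kappa\,:\,D(\kappa)=\lambda} I_\kappa(Z;T).\tag{1}$$
If $Q$ is infinite, the existence of the density $\theta$ is part of the constraint.

For $r=p(Y)$, problem (1) is the IIB, and our standing assumption amounts to $\Lambda=I(X;Y)<\infty$. For uniform $r$ on a finite set, it is the problem used for equivariances by Charvin et al. (2026). Taking Lebesgue measure for $r$ covers symmetries such as translations, which preserve no probability measure.

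Call $\lambda$ *admissible* if $\lambda_0<\lambda<\Lambda$, or if $\lambda=\Lambda$ and $H(w(Z))<\infty$.

**Theorem 2.** *Let $\lambda$ be admissible. Then (1) has solutions, and their rate is finite. For every solution $\kappa$, a pair of automorphisms $(\sigma,\tau)$ is an equivariance if and only if*
$$\kappa\circ(\sigma\otimes\tau)=\kappa\qquad P\text{-almost everywhere}.\tag{2}$$

*Proof.* See Appendices A and B. ∎

Under the hypotheses of Charvin et al. (2023) we have $\lambda_0=0$. Their conclusion, proved for $\lambda=I(X;Y)$, therefore holds for all $0<\lambda\le I(X;Y)$. Informally, lowering $\lambda$ blurs the distinction between two values of $w$ but never erases it.

The range of $\lambda$ cannot be enlarged:

- If $\lambda=\lambda_0$ is finite, the indicator of $\mathcal S$ is a solution of rate zero. It satisfies (2) for every pair preserving $\mathcal S$. Smaller feasible values of $\lambda$ are also reached at rate zero, by sending part of the mass of $\mathcal S^c$ to the symbol of $\mathcal S$.
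- If $\lambda=\Lambda$ and $H(w(Z))=\infty$, every feasible channel has infinite rate (see the proof of Proposition 11). The identity is then a solution, and it is left unchanged by no non-trivial pair.

With uniform $r$, Theorem 2 applies to every finite channel. For the IIB itself, we can replace the requirement that the uniform distribution lie in the *convex* hull of the $p(Y|x)$ by the same requirement on their *affine* hull.

**Corollary 3.** *Let $\mathcal X,\mathcal Y$ be finite and $p(X)$ fully supported. Assume that the uniform distribution on $\mathcal Y$ is an affine combination of the $p(Y|x)$. Let $\kappa$ solve the IIB for an admissible $\lambda$. Then a pair of permutations satisfies (2) if and only if $p(Y|X)\circ\sigma=\tau\circ p(Y|X)$ and $\tau$ preserves $p(Y)$. If $p(X)$ or $p(Y)$ is uniform, (2) thus characterises the whole equivariance group.*

*Proof.* See Appendix B.3. ∎

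The hypothesis holds whenever the channel matrix has rank $|\mathcal Y|$, which is generic for $|\mathcal X|\ge|\mathcal Y|$. Some hypothesis is needed. If $p(y|\cdot)$ and $p(y'|\cdot)$ are nonzero, proportional and unequal, then exchanging $y$ and $y'$ preserves $w$ for every fully supported $p(X)$, without being an equivariance.

## 3. Rigidity of soft equivariances

We next allow stochastic transformations, following Charvin et al. (2023).

**Definition 4.** Let $\kappa$ solve (1). Let $\mu,\eta$ be channels from $\mathcal X$, resp. $\mathcal Y$, to itself, with $\mu p(X)\ll p(X)$ and $\eta r\ll r$. The pair $(\mu,\eta)$ is a *$(\lambda,\kappa)$-equivariance* if $\kappa\circ(\mu\otimes\eta)=\kappa$ holds $P$-almost everywhere. It *preserves $w$* if $w(Z')=w(Z)$ almost surely, where $Z'$ is the output of $\mu\otimes\eta$ on input $Z$.

Preserving $w$ is an exact notion, which involves neither $\lambda$ nor $\kappa$. Let $k(\kappa)$, the number of *effective symbols*, be the cardinality of the support of the law of $\theta(T)$.

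**Theorem 5.** *Let $\kappa$ solve (1) for an admissible $\lambda$. Every pair that preserves $w$ is a $(\lambda,\kappa)$-equivariance. The converse holds in each of the following cases:*

1. *$\lambda=\Lambda$;*
2. *$\mu$ and $\eta$ are deterministic;*
3. *$k(\kappa)\ne2$;*
4. *$\mu\otimes\eta$ has an invariant probability $\varrho$ with $P\ll\varrho\ll Q$;*
5. *$\mathbb E\exp(c/w(Z))=\infty$ for every $c>0$.*

*Suppose moreover that the alphabets are finite, $P$ is fully supported, and the matrix $w$ has distinct rows and distinct columns. Then every pair that preserves $w$ is a pair of permutations.*

*Proof.* See Appendix C.1. ∎

Case 4 covers doubly stochastic pairs on finite alphabets when $Q$ has full support. Case 5 covers the IIB of any nondegenerate jointly Gaussian pair with $I(X;Y)>0$, since $-\log w$ then grows quadratically in some direction.

By Theorem 2, a pair of automorphisms that ceases to be an equivariance after a perturbation of the channel violates (2) at every admissible $\lambda$. The next result measures the violation, and applies to compressions that are only nearly optimal.

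**Theorem 6.** *Let $r$ be a probability, $B^{-1}\le w\le B$, and $0<\lambda<\Lambda$. There are $c_1,c_2>0$, depending only on $B$, $\lambda$ and $\Lambda-\lambda$, with the following property. Let $\kappa$ satisfy $D(\kappa)\ge\lambda$ and have rate at most $\varepsilon$ above the minimum in (1). For a pair of automorphisms with $\sigma p(X)=p(X)$, put*
$$e_p=\int\|p(Y|\sigma x)-\tau p(Y|x)\|\,p(dx),\qquad e_\kappa=\int\|\kappa_{(\sigma x,\tau y)}-\kappa_{(x,y)}\|\,dQ .$$
*Then*
$$c_1e_p-\sqrt{2B\varepsilon}\;\le\; e_\kappa\;\le\; c_2e_p+\sqrt{2B\varepsilon}.$$

*Proof.* See Appendix C.2. ∎

Our constant $c_1$ is exponentially small in the Lagrange multiplier of (1). The theorem is therefore compatible with numerical recovery of perturbed equivariances to high precision, although it excludes exact recovery.

Charvin et al. (2023) expected the semigroup of soft equivariances to grow as $\lambda$ decreases, and conjectured the same for $\dim\ker\kappa$. Both statements fail under their own hypotheses.

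**Proposition 7.** *For each statement below there are a finite, fully supported $p(X,Y)$ with uniform $p(Y)$, and parameters $0<\lambda<\lambda'<I(X;Y)$, such that it holds for all IIB solutions $\kappa$ at $\lambda$ and $\kappa'$ at $\lambda'$.*

1. *Some $(\lambda',\kappa')$-equivariance is not a $(\lambda,\kappa)$-equivariance, and so does not preserve $w$.*
2. *$\dim\ker\kappa<\dim\ker\kappa'$.*

*Proof.* See Appendix D. ∎

The first example also shows that the two-symbol exception in Theorem 5 does occur.

To summarise, the duality between equivariance and optimal compression does not require the compression to be lossless. Any positive finite optimal rate determines the exact symmetries. A useful notion of soft equivariance should therefore allow a tolerance in (2), and Theorem 6 relates that tolerance to the channel.

## Appendix A. Relation to Itakura–Saito rate-distortion

Let $u=1/w$ on $\mathcal S$, and $U=u(Z)$. Since $uP=Q|_{\mathcal S}$, every measurable $f\ge0$ satisfies
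$$\mathbb E[f(T)U]=\int f\,d\kappa(Q|_{\mathcal S}).\tag{3}$$
Let $d(v)=v-1-\log v\ge 0$, with $d(0)=\infty$. A *code* is a channel $\kappa$ together with a measurable $\varphi:\mathcal T\to[0,\infty)$. Its *distortion* is $\Delta(\kappa,\varphi)=\mathbb E\,d(\varphi(T)U)$.

**Lemma 8.**

1. *If $D(\kappa)$ is finite, then $\Delta(\kappa,\theta)=\Lambda-D(\kappa)-\ell(\kappa)$, where $\ell(\kappa)=\int\theta\,d\kappa(Q|_{\mathcal S^c})\ge0$.*
2. *If $\Delta(\kappa,\varphi)<\infty$, there is a channel $\kappa'$ with the same rate as $\kappa$ and with finite $D(\kappa')\ge\Lambda-\Delta(\kappa,\varphi)$.*

*Proof.* Equation (3) gives $\mathbb E[\theta(T)U]=1-\ell(\kappa)$, while $\mathbb E\log(\theta(T)U)=D(\kappa)-\Lambda$. This proves point 1.

For point 2, the bound $v\le2d(v)+2$ shows that $\varphi(T)U$ is integrable. Hence so are $\log(\varphi(T)U)$ and $\log\varphi(T)$. The measure $\kappa(Q|_{\mathcal S})$ has the same null sets as $\kappa P$. By (3) it integrates the almost everywhere positive function $\varphi$, so it is σ-finite. Let $\theta$ be the density of $\kappa P$ with respect to it.

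Let $\kappa'$ agree with $\kappa$ on $\mathcal S$ and send $\mathcal S^c$ to a new symbol, at which we set $\theta=0$. Then $\theta=d\kappa'P/d\kappa'Q$, and the rate is unchanged. As in the variational bound of Nguyen et al. (2010), we use $\log v\le v-1$ to get
$$\log\varphi(T)+1-\frac{\varphi(T)}{\theta(T)}\;\le\;\log\theta(T)\;\le\;\log w(Z)+\theta(T)U-1 .$$
By (3), $\mathbb E[\varphi(T)/\theta(T)]=\mathbb E[\varphi(T)U]$ and $\mathbb E[\theta(T)U]=1$. Both bounds are thus integrable, and the lower one has mean $\Lambda-\Delta(\kappa,\varphi)$. ∎

Let $R(s)$ be the infimum of the rates of codes with distortion at most $s$.

**Lemma 9.** *Let $\lambda_0<\lambda<\Lambda$ and $\delta=\Lambda-\lambda$. The minimum in (1) is attained and equals $R(\delta)\in(0,\infty)$. There is $\beta>0$ such that every code satisfies*
$$L(\kappa,\varphi):=I_\kappa(Z;T)+\beta\Delta(\kappa,\varphi)\;\ge\;L_*:=R(\delta)+\beta\delta .\tag{4}$$

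*Proof.* By data processing, $R(s)$ is the infimum of $I(U;V)$ over positive variables $V$ with $\mathbb E\,d(VU)\le s$. It is nonincreasing and convex.

For $h>0$, let $V_h=\exp(h\lfloor h^{-1}\log w(Z)\rfloor)$. Then $d(V_hU)\le h^2/2$. Also $H(V_h)<\infty$, because an integrable integer-valued variable has finite entropy. So $R$ is finite on $(0,\infty)$. Now replace $V_1$ by $1$ on the event $\{|\log V_1|\le n\}$. The distortion stays finite, and the entropy tends to $0$ as $n\to\infty$. Hence $\inf R=0$.

Consider the laws of $(\log U,\log V)$ with the given first marginal and $\mathbb E\,d(VU)\le\delta$. They form a tight, weakly closed set, since $x\mapsto d(e^x)$ is nonnegative, continuous and tends to infinity with $|x|$. Relative entropy is jointly weakly lower semicontinuous on Polish spaces (Posner, 1975), and hence so is mutual information. So $R(\delta)$ is attained.

If $V$ is independent of $U$, then
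$$\mathbb E\,d(VU)\ge\inf_{v>0}\big(vQ(\mathcal S)-1-\log v+\Lambda\big)=\Lambda-\lambda_0>\delta .$$
Therefore $R(\delta)>0$. A supporting line of $R$ at $\delta$ consequently has negative slope $-\beta$. It also bounds $R(0)$ from below, by monotonicity. This gives (4).

By Lemma 8(1), every channel feasible for (1) has rate at least $R(\delta)$. Lemma 8(2), applied to an optimal code, gives $\kappa'$ with rate $R(\delta)$ and $D(\kappa')\ge\lambda$. Then (4) gives $\Delta(\kappa',\theta)\ge\delta$, so $D(\kappa')\le\lambda$ by Lemma 8(1). Thus $\kappa'$ solves (1). ∎

## Appendix B. Proof of Theorem 2

**Notations.** Let $G(v)=e^{-d(v)}=ve^{1-v}\le1$. Take $\beta>0$, a probability $\nu$ on $\mathcal T$, and a $\nu$-almost everywhere positive $\varphi$, with law $\pi$ under $\nu$. For $u>0$, define
$$N_\pi(u)=\int G(vu)^\beta\,\pi(dv),\qquad K_u(dt)=\frac{G(\varphi(t)u)^\beta}{N_\pi(u)}\,\nu(dt).\tag{5}$$
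Put $J(\pi)=\mathbb E\log N_\pi(U)\le0$. Let $K$ be the channel $z\mapsto K_{u(z)}$, extended arbitrarily to $\mathcal S^c$.

### B.1. Explicit form of the solutions

The next lemma collects the classical optimality conditions. It holds for any $\beta>0$, with $L$ defined as in (4).

**Lemma 10.**

1. *$L(K,\varphi)\le-J(\pi)$.*
2. *If $L(\kappa,\varphi)<\infty$ and $\nu=\kappa P$, then $L(\kappa,\varphi)=-J(\pi)+\mathbb E\,D(\kappa_Z\|K_U)$.*
3. *If $(\kappa,\varphi)$ minimises $L$ and $\nu=\kappa P$, then $\pi$ maximises $J$, and $\kappa=K$ holds $P$-almost everywhere.*
4. *If $\pi$ maximises $J$, then $C(v):=\mathbb E\big[G(vU)^\beta/N_\pi(U)\big]\le1$ for all $v>0$.*

*Proof.* For every probability $\alpha$ making the left side finite, (5) gives
$$D(\alpha\|\nu)+\beta\int d(\varphi(t)u)\,\alpha(dt)=D(\alpha\|K_u)-\log N_\pi(u).$$
Take $\alpha=K_u$ and use $I_K(Z;T)\le\mathbb E\,D(K_U\|\nu)$ to get point 1. Take $\alpha=\kappa_z$ to get point 2. Together they give $\inf L=-\sup J$, which is finite by the quantiser $V_h$. Point 3 follows.

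For point 4, put $\xi=G(vU)^\beta/N_\pi(U)$. Comparing $\pi$ with $(1-t)\pi+t\delta_v$ gives $\mathbb E[t^{-1}\log(1+t(\xi-1))]\le0$. The integrand is at least $-2$ for $t\le1/2$. Fatou's lemma as $t\to0$ yields $\mathbb E\xi\le1$. ∎

**Proposition 11.** *Let $\lambda$ be admissible. Then (1) has solutions of finite rate. For each solution $\kappa$ there is a set $\Omega$ of full $Q$-measure on which the following hold.*

1. *If $z\notin\mathcal S$, then $\kappa_z(\theta>0)=0$.*
2. *If $\lambda=\Lambda$ and $z\in\mathcal S$, then $\kappa_z$ depends only on $w(z)$ and is carried by $\{\theta=w(z)\}$.*
3. *If $\lambda<\Lambda$ and $z\in\mathcal S$, then $\kappa_z=K_{u(z)}$, with $\nu=\kappa P$, $\varphi=\theta$, and $\beta$ from Lemma 9. Moreover $\pi$ maximises $J$ and is not a point mass.*

*In particular, for $z\in\Omega\cap\mathcal S$ and $z'\in\Omega$,*
$$\kappa_z=\kappa_{z'}\iff w(z)=w(z').\tag{6}$$

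*Proof.* Let $\lambda=\Lambda$. By Lemma 8(1), a feasible channel has $\ell(\kappa)=0$, which gives point 1. It also has $\Delta(\kappa,\theta)=0$, so $\theta(T)=w(Z)$ almost surely. Its rate is therefore at least $H(w(Z))$, whether or not this entropy is finite. When it is finite,
$$I(Z;T)=H(w(Z))+I(Z;T\,|\,w(Z)).$$
The choice $T=w(Z)$ is feasible and makes the last term vanish. So solutions exist, and each makes $Z$ and $T$ independent given $w(Z)$. This is point 2.

Let $\lambda<\Lambda$. Solutions exist by Lemma 9, and they satisfy $L(\kappa,\theta)=L_*-\beta\ell(\kappa)$. By (4), $\ell(\kappa)=0$ and $(\kappa,\theta)$ minimises $L$. This gives point 1, and Lemma 10(3) applies. If $\pi$ were a point mass, then $K_u=\nu$ for all $u$, and the rate would be zero, contrary to Lemma 9. This proves point 3.

For (6), note that $\kappa_z(\theta>0)=1$ on $\Omega\cap\mathcal S$. Point 1 thus settles the case $z'\notin\mathcal S$, and point 2 settles the case $\lambda=\Lambda$. In the remaining case,
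$$\frac{dK_{u'}}{dK_u}(t)=\Big(\frac{u'}{u}\Big)^{\beta}\frac{N_\pi(u)}{N_\pi(u')}\;e^{-\beta(u'-u)\theta(t)}.\tag{7}$$
As $\theta$ is not $\nu$-almost everywhere constant, this density equals $1$ almost everywhere only if $u=u'$. ∎

**Remark 12.** Point 1 corrects Theorem 8 of Charvin et al. (2023), which allows an arbitrary channel on $\mathcal S^c$. For $X=Y$ a uniform bit, that description includes the constant channel, which is infeasible. Their main theorem assumes full support and is unaffected.

### B.2. Conclusion of the proof

Let $g=\sigma\otimes\tau$. Since $gP\ll gQ\ll Q$, for $P$-almost every $z$ we have $z\in\Omega\cap\mathcal S$ and $gz\in\Omega$. By (6), condition (2) is equivalent to $w\circ g=w$ holding $P$-almost everywhere.

For almost every $x$, the functions $y\mapsto w(\sigma x,\tau y)$ and $y\mapsto w(x,y)$ are the $r$-densities of $\tau^{-1}p(Y|\sigma x)$ and $p(Y|x)$. Here we use $\tau r=r$. Two probability densities that agree almost everywhere on the set where the second is positive agree almost everywhere, because both have integral $1$. So (2) is equivalent to $\tau^{-1}p(Y|\sigma x)=p(Y|x)$ for almost every $x$. ∎

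### B.3. Proof of Corollary 3

The hypothesis forces $r=p(Y)$ to be fully supported, so $\Omega=\mathcal X\times\mathcal Y$. An equivariance preserving $p(Y)$ satisfies (2) by Theorem 2.

Conversely, let $g=\sigma\otimes\tau$ satisfy (2). By (6), $w\circ g=w$ on $\mathcal S$. The permutation $g$ then maps $\mathcal S$ onto itself, so $w\circ g=w$ everywhere. With $h(y)=p(\tau y)/p(y)$, this reads
$$p(\tau y|\sigma x)=h(y)\,p(y|x).$$
Summing over $y$ gives $\sum_yh(y)p(y|x)=1$ for all $x$. Taking the affine combination from the hypothesis shows that $h$ has arithmetic mean $1$. Its geometric mean is also $1$, because $\tau$ is a permutation. Hence $h\equiv1$, so the pair is an equivariance and $\tau$ preserves $p(Y)$.

If $p(Y)$ is uniform, every $\tau$ preserves it. If $p(X)$ is uniform, averaging $p(\tau y|\sigma x)=p(y|x)$ over $x$ shows that every equivariance preserves $p(Y)$. ∎

## Appendix C. Stochastic and approximate equivariances

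### C.1. Proof of Theorem 5

Let $M=\mu\otimes\eta$. Since $MP\ll Q$, we have $Z'\in\Omega$ almost surely, and the first claim follows from (6).

Conversely, suppose that for $P$-almost every $z$,
$$\kappa_z=\int\kappa_{z'}\,M(dz'|z).\tag{8}$$
Evaluating on $\{\theta>0\}$ gives $M(\mathcal S|z)=1$. Case 1 follows by evaluating (8) on $\{\theta=w(z)\}$, and case 2 follows from (6). From now on $\lambda<\Lambda$, so $k(\kappa)\ge2$.

*Case 3.* Fix $z$ satisfying (8). By (7), there is a positive function $a$ such that
$$1=\int a(z')\,e^{-\beta(u(z')-u(z))v}\,M(dz'|z)$$
for $\pi$-almost every $v$. As $k(\kappa)\ge3$, this holds at three points $v_1<v_2<v_3$. The integrand is convex in $v$, and strictly convex wherever $u(z')\ne u(z)$. Equality of the three integrals forces $u(z')=u(z)$ for $M(\cdot|z)$-almost every $z'$.

*Case 4.* We may assume that $\pi$ has exactly two atoms $v_1,v_2$. By (5), $f(z)=K_{u(z)}(\theta=v_1)$ is a bounded, strictly monotone function of $u(z)$. By (8), $\int f\,dM(\cdot|z)=f(z)$.

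The measure $\varrho'=\varrho|_{\mathcal S}$ is equivalent to $P$. Its image $M\varrho'$ is carried by $\mathcal S$, is at most $\varrho$, and has the same mass as $\varrho'$. So $M\varrho'=\varrho'$. Expanding the square then gives
$$\iint\big(f(z')-f(z)\big)^2M(dz'|z)\,\varrho'(dz)=0 .$$
Hence the pair preserves $w$.

*Case 5.* Suppose that $\pi$ has finite support, with least point $v_1>0$. Then $N_\pi(u)\le A\,u^\beta e^{-\beta v_1u}$ for some constant $A$. Lemma 10(4) at $v=v_1/2$ gives $\mathbb E\,e^{\beta v_1U/2}<\infty$, a contradiction. So $k(\kappa)=\infty$, and case 3 applies.

For the last claim, select any $f(x)\in\operatorname{supp}\mu(\cdot|x)$ and $h(y)\in\operatorname{supp}\eta(\cdot|y)$. Then $w(f(x),h(y))=w(x,y)$ everywhere. Since the rows are distinct, every such selection $f$ is injective, hence bijective. Changing a bijection at a single point destroys injectivity, so the selection is unique. Thus $\mu$ is a permutation, and likewise $\eta$. ∎

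### C.2. Proof of Theorem 6

Take $\delta$ and $\beta$ from Lemma 9. Define $K_u$ by (5), with $\nu=\kappa P$ and $\varphi=\theta\in[B^{-1},B]$.

*Comparison with $K$.* Lemma 8 gives $L(\kappa,\theta)\le L_*+\varepsilon$. Lemma 10(1) and (4) give $-J(\pi)\ge L_*$. So $\mathbb E\,D(\kappa_Z\|K_U)\le\varepsilon$ by Lemma 10(2). Since $Q\le BP$, the inequalities of Pinsker and Jensen give
$$\int\|\kappa_z-K_{u(z)}\|\,dQ\le\sqrt{B\varepsilon/2}.$$
As $g=\sigma\otimes\tau$ preserves $Q$, it follows that $|e_\kappa-e_K|\le\sqrt{2B\varepsilon}$.

*Bounds for $K$.* Let $\theta_1,\theta_2$ be independent with law $\pi$. Since $\mathbb E[1/\theta_1]=1$,
$$\lambda\le\mathbb E\theta_1-1=\tfrac12\,\mathbb E\frac{(\theta_1-\theta_2)^2}{\theta_1\theta_2}\le B^2\min\{\operatorname{Var}_\nu\theta,\ \operatorname{Var}_\nu(1/\theta)\}.\tag{9}$$
For $u\in[B^{-1},B]$, let $f_u=dK_u/d\nu$ and $m(u)=\int\theta\,dK_u$. Then
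$$\partial_uf_u=-\beta(\theta-m(u))f_u,\qquad m'(u)=-\beta\operatorname{Var}_{K_u}\theta .$$
We have $f_u\ge e^{-\beta B^2}$, because $N_\pi\le1$ and $d\le B^2$ on $[B^{-2},B^2]$. So $\operatorname{Var}_{K_u}\theta\ge e^{-\beta B^2}\lambda B^{-2}$ by (9). Using $|m(u)-m(u')|\le B\|K_u-K_{u'}\|$ for the lower bound, and integrating $|\partial_uf_u|$ for the upper bound, we obtain
$$\beta\lambda e^{-\beta B^2}B^{-3}\,|u-u'|\le\|K_u-K_{u'}\|\le\tfrac12\beta B\,|u-u'| .$$
Now $|u-u'|$ is within a factor $B^2$ of $|1/u-1/u'|$, and $e_p=\frac12\int|w\circ g-w|\,dQ$. Hence
$$2\beta\lambda e^{-\beta B^2}B^{-5}\,e_p\le e_K\le\beta B^3e_p .$$

*Bounds on $\beta$.* Apply (4) to the quantiser $V_h$ with $h=\sqrt\delta$, whose distortion is at most $\delta/2$. This gives
$$\beta\le\frac2\delta\log\Big(2+\frac{2\log B}{\sqrt\delta}\Big).$$
Apply (4) to a constant channel with $\varphi=1$, whose distortion is $\Lambda$. This gives $\beta\ge R(\delta)/\lambda$.

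For an exact solution, (3) gives $1/\theta(T)=\mathbb E[U|T]$. Pinsker's inequality then yields $\operatorname{Var}(1/\theta(T))\le B^2R(\delta)/2$. With (9) applied to that solution, we conclude that $\beta\ge2B^{-4}$. So $\beta$ lies in a compact subinterval of $(0,\infty)$ determined by $B$ and $\delta$, which proves the theorem. ∎

## Appendix D. Proof of Proposition 7

### D.1. The finite case: uniqueness and continuity

We use the following fact (Pólya and Szegő, 1976, Part V). Let $a_1,\dots,a_n$ be distinct reals, and let $q_1,\dots,q_n$ be real polynomials of degree less than $m$, not all zero. Then $\sum_jq_j(v)e^{a_jv}$ has at most $mn-1$ real zeros, counted with multiplicity.

**Lemma 13.** *Let $U$ take the values $u_1<\dots<u_n$ with probabilities $p_j>0$, and let $\beta>0$.*

1. *$J$ has a unique maximiser $\pi_\beta$. It consists of at most $n$ atoms, all in $[1/u_n,1/u_1]$. The numbers $b_j=p_j/N_{\pi_\beta}(u_j)$ lie in $[p_j,1]$, and each atom $v$ satisfies*
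$$\sum_jb_jG(vu_j)^\beta=1,\qquad\sum_jb_jG(vu_j)^\beta u_j=1/v .\tag{10}$$
2. *Assume also that $P$ is a fully supported distribution on finite alphabets. Let $\kappa^\beta$ be the channel (5) with $\nu=\pi_\beta$ and $\varphi(v)=v$, and let $\lambda(\beta)=D(\kappa^\beta)$. Then $\kappa^\beta$ solves (1) at $\lambda(\beta)$. Every solution there has the form $\gamma\circ\kappa^\beta$, with $\gamma$ a left-invertible channel. The rank of $\kappa^\beta$ is the number of atoms of $\pi_\beta$.*
3. *In that setting, if $\beta<\beta'$ and $\kappa^\beta\ne\kappa^{\beta'}$, then $\lambda(\beta)<\lambda(\beta')$.*

*Proof.* Moving mass from outside $[1/u_n,1/u_1]$ to the nearest endpoint strictly increases $J$. So maximisers exist by compactness, and are carried by this interval. For a maximiser $\pi$, Lemma 10(4) gives $C(v)=\sum_jb_jG(vu_j)^\beta\le1$. Taking $v=1/u_j$ gives $b_j\le1$, and $N_\pi\le1$ gives $b_j\ge p_j$. Since $\int C\,d\pi=1$, we have $C=1$ and $C'=0$ on the support. This is (10).

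The derivative $C'(v)$ is a positive multiple of
$$\sum_jb_ju_j^\beta(1-vu_j)e^{-\beta vu_j},\tag{11}$$
which has at most $2n-1$ zeros. By Rolle's theorem, $k$ points with $C=1$ produce $2k-1$ zeros, so $k\le n$.

By strict concavity of the logarithm, all maximisers share the values $N_\pi(u_j)$, and hence the set $\{C=1\}=\{v_1,\dots,v_k\}$. The matrix $(e^{-\beta v_iu_j})$ has rank $k$, by the zero bound with $m=1$. So the $N_\pi(u_j)$ determine the masses. This proves point 1 and the claim about the rank.

By (10), $\kappa^\beta P=\pi_\beta$ and $\theta(v)=v$. Here $\ell=0$ for every channel, so Lemmas 8 and 10 show that $\kappa^\beta$ minimises $I_\kappa(Z;T)-\beta D(\kappa)$. It therefore solves (1) at $\lambda(\beta)$. For any other solution $\kappa$ there, $(\kappa,\theta)$ also minimises $L$. Lemma 10(3) and uniqueness give $\kappa=\gamma\circ\kappa^\beta$, with $\gamma(\cdot|v)=\nu(\cdot\,|\,\theta=v)$. The map $\theta$ is a left inverse of $\gamma$.

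Comparing the minimisations at $\beta$ and $\beta'$ gives $\lambda(\beta)\le\lambda(\beta')$. In case of equality, the previous paragraph applies to $\kappa=\kappa^{\beta'}$. Its $\theta$ is the identity, so $\kappa^{\beta'}=\kappa^\beta$. ∎

**Remark 14.** For finite alphabets and admissible $\lambda$, Proposition 11 and Lemma 13(1) show that $\theta(T)$ takes finitely many values. Replacing $T$ by $\theta(T)$ preserves $D$ and does not increase the rate. So solutions over $\mathcal T=\mathbb N$ are also solutions in our sense.

We use three further consequences for the IIB.

- All solutions at $\lambda(\beta)$ have the same kernel and the same soft equivariances.
- If $\kappa^\beta$ is not constant, then $0<\lambda(\beta)<\Lambda$. Indeed, solutions at $0$ are constant. Solutions at $\Lambda$ send different values of $w$ to disjoint sets, which $\kappa^\beta$ does not.
- $J$ is jointly continuous in $\beta$, $(p_j)$ and $\pi$, for $\pi$ carried by a fixed compact interval. By uniqueness, $\pi_\beta$ is weakly continuous in $\beta$ and $(p_j)$, including when some $p_j$ tends to $0$.

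### D.2. A soft equivariance that disappears as λ decreases

Let $\mathcal X=\{0,1,2,3\}$ and $\mathcal Y=\{1,2,3\}$, with $r$ uniform. For $s\in[\frac12,\frac34]$, put $a_+=1+2s$ and $a_-=1-s$. Set $w(0,y)=1$, $w(y,y)=a_+$, and $w=a_-$ elsewhere. Give input $0$ probability $\varepsilon$ and the other inputs equal probabilities. Since $a_++2a_-=3$, this defines a channel with uniform output.

Let $\eta$ be the identity. Let $\mu$ fix $1,2,3$ and send $0$ to a uniform element of $\{1,2,3\}$. This pair leaves $\kappa^\beta$ unchanged if and only if
$$K_1=\bar K:=\tfrac13K_{1/a_+}+\tfrac23K_{1/a_-}.$$
Let $F(\beta,\varepsilon)$ be the mean of $K_1$ minus the mean of $\bar K$. Through (5), it is defined and continuous down to $\varepsilon=0$.

*The case $\varepsilon=0$.* Here $w(Z)$ equals $a_+$ or $a_-$, with probabilities $p_+=a_+/3$ and $p_-=2a_-/3$. We let $\beta\to\infty$, and all estimates are uniform in $s$.

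Put $\rho=\max\{G(\frac12),G(2)\}<1$. As $a_+\ge4a_-$, each $v$ satisfies $v\le a_+/2$ or $v\ge2a_-$. So at each atom, one of the two terms in the first sum of (10) is at most $\rho^\beta$. By the second sum, the atom is within $O(\rho^\beta)$ of $a_+$ or $a_-$. Since $N_{\pi_\beta}(1/a_\pm)\ge p_\pm$, the mass near $a_\pm$ is at least $p_\pm-\rho^\beta$.

There are thus exactly two atoms $v_\pm=a_\pm+O(\rho^\beta)$, with masses $p_\pm+O(\rho^\beta)$. It follows that
$$\frac{\bar K(v_+)}{\bar K(v_-)}=\frac12+o(1),\qquad\frac{K_1(v_+)}{K_1(v_-)}=(1+o(1))\,\frac{a_+}{2a_-}\,q(s)^\beta,$$
where $q(s)=G(a_+)/G(a_-)$. We have $q(\frac12)=4e^{-3/2}<1$ and $q(\frac34)=10e^{-9/4}>1$.

Take $\beta_1$ large, and then $s$ with $q(s)^{\beta_1}=\frac12$. Since $a_+/(2a_-)\ge2$, we get $F(\beta_1,0)>0$. For this fixed $s$ we have $q(s)<1$, so $F(\beta_2,0)<0$ for some $\beta_2>\beta_1$.

*Small $\varepsilon>0$.* Both signs persist. Moreover, for small $\varepsilon$, $\pi_\beta$ has at most two atoms for every $\beta\in[\beta_1,\beta_2]$. Otherwise, along some sequence with $\varepsilon\to0$, the function (11) would have five zeros in $[a_-,a_+]$. The coefficient $b_j$ of the value $u=1$ is $O(\varepsilon)$, since $N_{\pi_\beta}(1)$ is bounded below. The other two coefficients are bounded above and away from zero. A subsequence therefore converges, locally uniformly on $\mathbb C$, to a nonzero two-term function of the same form. By Hurwitz's theorem the limit has at least five real zeros with multiplicity, whereas it can have at most three.

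Fix such an $\varepsilon$, and choose $\beta_*\in(\beta_1,\beta_2)$ with $F(\beta_*,\varepsilon)=0$. Two laws on the same two points with equal means coincide. So $(\mu,\eta)$ leaves $\kappa^{\beta_*}$ unchanged, but not $\kappa^{\beta_1}$. These two channels therefore differ, and $\kappa^{\beta_1}$ is not constant. Hence $0<\lambda(\beta_1)<\lambda(\beta_*)<\Lambda$, which proves statement 1.

### D.3. A kernel that shrinks as λ decreases

For a large integer $m$, let
$$p_2=4^{-m},\qquad p_3=64^{-m},\qquad p_1=1-p_2-p_3,\qquad u_j=\frac{m^{j-1}}{\sum_ip_im^{i-1}} .$$
The numbers $p_ju_j$ are rational and sum to $1$. Choose a common denominator $n$, and partition $\mathbb Z_n$ into sets $A_j$ of size $np_ju_j$. Let $X$ be uniform on $\mathbb Z_n$, and let $p(y|x)=1/(nu_j)$ for $y-x\in A_j$. Then $p(Y)$ is uniform, and $U=u_j$ with probability $p_j$.

We let $m\to\infty$, uniformly in $\beta\in[1,2]$, and write $N=N_{\pi_\beta}$. By (10) and $b_j\le1$, each atom $v$ has $G(vu_j)\ge\frac13$ for some $j$. It thus lies in $I_j=[1/(10u_j),4/u_j]$. These three intervals are disjoint for large $m$. The other two terms of the first sum in (10) are then $o(1)$, so
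$$b_j=1-o(1)\quad\text{and}\quad vu_j=1+o(1)\qquad\text{whenever } v\in I_j\text{ is an atom}.\tag{12}$$
Let $\omega_j=\pi_\beta(I_j)$, which is continuous in $\beta$. From $p_1\le N(u_1)\le\omega_1+o(1)$ we get $\omega_1=1-o(1)$. From (12) we get $\omega_3\le(1+o(1))p_3$. Also by (12), an atom in $I_i$ contributes $\exp(-(\beta+o(1))m^{j-i})$ per unit mass to $N(u_j)$ for $j>i$.

*At $\beta=1$.* We have $N(u_2)\ge e^{-(1+o(1))m}$. Since $e<4$, this gives $b_2\to0$, so $\omega_2=0$ by (12). If also $\omega_3=0$, then $N(u_3)\le e^{-(1+o(1))m^2}<p_3$, contradicting $b_3\le1$. So $\omega_3>0$.

*At $\beta=2$.* We have
$$p_2\le N(u_2)\le e^{-(2+o(1))m}+\omega_2+\omega_3 .$$
Since $e^2>4$, this forces $\omega_2\ge p_2/2$. Then $N(u_3)\ge(4e^2)^{-(1+o(1))m}$. Since $4e^2<64$, we get $b_3\to0$, so $\omega_3=0$.

Fix a large $m$, and let $\beta_*\in(1,2]$ be the least zero of $\omega_3$ in $[1,2]$. Choose disjoint neighbourhoods of the atoms of $\pi_{\beta_*}$ that avoid $I_3$. For $\beta$ slightly below $\beta_*$, weak continuity puts an atom of $\pi_\beta$ in each of them, and there is a further atom in $I_3$. By Lemma 13,
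$$\operatorname{rank}\kappa^\beta>\operatorname{rank}\kappa^{\beta_*}\qquad\text{and}\qquad0<\lambda(\beta)<\lambda(\beta_*)<\Lambda .$$
This proves statement 2. ∎
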